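\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact averaging with one register per node\\ under broadcast noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaging on a connected graph in which each node stores one real number, which is both its estimate and its message. Messages are corrupted by i.i.d.\ zero-mean noise of finite positive variance. The noise is common to all listeners and unknown to the sender. The usual damped updates then converge to a random value. We show that suitable time-varying linear updates, designed with knowledge of the graph, converge almost surely to the exact average whenever the graph has no leaf. If the graph has a leaf and the noise has a positive density, no deterministic locally Lipschitz update can do so. For linear updates on graphs without leaves, we determine the best decay of the mean-squared error in the number of rounds $n$, up to logarithmic factors. It is $n^{-1/2}$ if the graph is bipartite or a cycle, and $n^{-1}$ otherwise.
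\end{abstract}

\section{Introduction}

In the classical algorithms for distributed averaging~\cite{deGroot,Tsitsiklis}, a node keeps a single number. This number starts as the node's measurement, is sent to the neighbors in each round, and is overwritten by a combination of itself and what the node hears. The restriction to one number has a price even over perfect links, as the lower bound of Olshevsky and Tsitsiklis~\cite{OT} shows.

Over noisy links, fixed weights make the network mean perform a random walk~\cite{XBK}. Decreasing step sizes restore agreement~\cite{HM,KM,RW}. Rajagopal and Wainwright~\cite{RW} distinguished \emph{edge-based} noise, which is independent across links, from \emph{node-based} noise, in which all neighbors of a sender hear the same corrupted value. Their Theorem~1(a) asserts that damped updates reach the exact average in both models. This cannot hold for the update as they define it, because the limit is random (see Section~\ref{sec:noise}). Random limits also appear in~\cite{KM,NW}, and in the most recent work and surveys~\cite{GKSS,CMCH}. The familiar remedies need additional resources. With more memory, a node can retain its measurement and average unbiased estimates over repeated runs~\cite{KM,SH}. A sender that knows its own error, as it does under quantization, can compensate for it and preserve the sum~\cite{FCFZ}.

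This paper asks whether \emph{any} update with the resources allowed in~\cite{RW} reaches the exact average, and if so, how fast. For node-based noise the answer depends on the graph.
\begin{itemize}
\item If the graph has a leaf and the noise has a positive density, no deterministic locally Lipschitz update is exact. Under edge-based noise the same holds on every graph.
\item If the graph has no leaf and is bipartite or a cycle, linear updates can be exact. Their best mean-squared error (MSE) is $n^{-1/2}$, up to logarithms.
\item On all other connected graphs, linear updates can be exact, and their best MSE is $n^{-1}$, up to logarithms.
\end{itemize}
We know of no earlier protocol that reaches the exact average in this model.

The mechanism is that two listeners can absorb one message with opposite signs, so that its noise cancels from a weighted sum. This is the compensation idea of~\cite{FCFZ}, moved from the sender to a second listener. The bookkeeping is that of push-sum~\cite{KDG}, with deterministic, signed and unbounded weights. The weights are steered by Lie brackets, a method that Costello and Egerstedt~\cite{CE} applied to noiseless network computation. The lower bound for bipartite graphs is in the spirit of the known limits on linear coding with noisy feedback~\cite{KLW}. The bound for odd cycles borrows the covariance form of the uncertainty principle~\cite{SMD}.

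Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the main theorem and applies it to particular graphs. Section~\ref{sec:proof} contains the proof, with one algebraic lemma deferred to the appendix, and Section~\ref{sec:disc} discusses limitations.

\medskip\noindent\textbf{Comment on notation:} We write $e_t$ for coordinate vectors, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. For a real random variable, $\|\zeta\|_{L^2}=(\E\zeta^2)^{1/2}$. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the graph, the noise variance and the protocol, but not on time or on the measurements.

\section{Problem set-up}\label{sec:setup}

\subsection{Single-register updates}

Let $G=(V,E)$ be a connected simple graph with $m\ge2$ nodes, and let $N(r)$ be the set of neighbors of $r$. A \emph{leaf} is a node of degree one. The measurements form a vector $x\in[-1,1]^m$ with average $\bar x$, and the target is $\theta^*=\bar x\one$. A \emph{protocol} has the following form.

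\medskip\noindent
\framebox[\textwidth]{\parbox{.94\textwidth}{
\begin{enumerate}
\item Set $\theta^0=x$.
\item In round $n+1$, node $r$ hears $Y^{n+1}(r,t)=\theta^n(t)+\xi^{n+1}(t,r)$ from each $t\in N(r)$.
\item Node $r$ sets $\theta^{n+1}(r)=\Phi_{n,r}\big(\theta^n(r),\,(Y^{n+1}(r,t))_{t\in N(r)}\big)$.
\end{enumerate}}}

\medskip\noindent
The functions $\Phi_{n,r}$ are deterministic, and are chosen in advance with knowledge of $G$. The protocol is \emph{linear}, or \emph{locally Lipschitz}, if each $\Phi_{n,r}$ is; no uniformity in $n$ is required. It is \emph{exact} if $\theta^n\to\theta^*$ in probability for every $x$. Its error is measured by
\[
\mse_n=\sup_{x\in[-1,1]^m}\frac1m\,\E\|\theta^n-\theta^*\|^2 .
\]

\subsection{Communication and noise models}\label{sec:noise}

We use the two additive models of~\cite{RW}. In both, the noise has mean zero and variance $\sigma^2\in(0,\infty)$.

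\medskip\noindent\textbf{Edge-based noise (AEN):} The variables $\xi^n(t,r)$ are i.i.d.\ over rounds and directed edges.

\medskip\noindent\textbf{Node-based noise (ANN):} Here $\xi^n(t,r)=\xi^n(t)$, and these variables are i.i.d.\ over rounds and nodes. Writing $Y^{n+1}=\theta^n+\xi^{n+1}$, a linear protocol takes the form
\begin{equation}\label{eq:lin}
\theta^{n+1}=(W_n-W_n^\circ)\theta^n+W_n^\circ Y^{n+1}=W_n\theta^n+W_n^\circ\xi^{n+1},
\end{equation}
where $W_n^\circ$, the off-diagonal part of $W_n$, is supported on $E$.

\medskip
The damped update of~\cite{RW} is the case $W_n=I-\epsilon_nL$, with $L\ne0$ symmetric, $L\succeq0$ and $L\one=0$. It satisfies
\[
\one^T\theta^{n+1}-\one^T\theta^n=\epsilon_n\sum_tL(t,t)\,\xi^{n+1}(t).
\]
These increments are independent and nondegenerate, so the update is not exact.

\section{Main result and consequences}\label{sec:main}

\subsection{Statement of main result}

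\begin{theorem}\label{thm}
Let $G$ be a connected graph with at least two nodes.
\begin{itemize}
\item[(a)] Suppose that the noise has an everywhere positive density. Under AEN, no locally Lipschitz protocol is exact. Under ANN, the same holds if $G$ has a leaf.
\end{itemize}
For the remaining parts, assume the ANN model, with any noise law of mean zero and variance $\sigma^2\in(0,\infty)$, and assume that $G$ has no leaf.
\begin{itemize}
\item[(b)] Some linear protocol has $\theta^n\to\theta^*$ almost surely for every $x$, and $\mse_n=O(n^{-1/2}\log n)$.
\item[(c)] If $G$ is neither bipartite nor a cycle, some linear protocol has $\theta^n\to\theta^*$ almost surely for every $x$, and $\mse_n=O(n^{-1}\log^2n)$.
\item[(d)] Every linear protocol with $\mse_n\to0$ satisfies $\sum_{k<n}\mse_k=\Omega(\log n)$. If $G$ is bipartite or a cycle, it satisfies $\sum_{k<n}\mse_k=\Omega(\sqrt n)$.
\end{itemize}
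\end{theorem}

For Gaussian node-based noise, for example, an exact locally Lipschitz protocol exists if and only if $G$ has no leaf. Part (d) shows that the powers of $n$ in (b) and (c) cannot be improved. The protocols we construct are still damped updates: they have $W_n\one=\one$ and $W_n\to I$. Their matrices, however, are not symmetric and have entries of both signs.

\subsection{Consequences for specific graph classes}

Let $\kappa(G)$ be the supremum of those $\kappa\ge0$ for which some linear protocol has $\mse_n=O(n^{-\kappa})$ under ANN.

\begin{corollary}
For a connected graph with at least two nodes,
\[
\kappa(G)=\begin{cases}
0&\text{if $G$ has a leaf,}\\
1/2&\text{if $G$ has no leaf and is bipartite or a cycle,}\\
1&\text{otherwise.}
\end{cases}
\]
\end{corollary}
\begin{proof}
The last two cases follow from Theorem~\ref{thm}(b)--(d). If $t$ is a leaf and $\mse_n\to0$, Lemma~\ref{lem:structure} below forces column $t$ of every $W_n^\circ$ to vanish. The other nodes then never depend on $x(t)$, a contradiction.
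\end{proof}

The three families simulated in~\cite{RW} are rings, square lattices and bipartite expanders. Their spectral gaps are very different, but all three have $\kappa=1/2$. Adding one edge within a side of a leafless bipartite graph, or one chord to an odd ring, raises the exponent to $1$. Attaching one leaf to any graph lowers it to $0$.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

An exact protocol can never lose the average: $\bar x$ must be a function of the current state at all times. Parts (a) and (d) draw consequences from this constraint. Parts (b) and (c) construct protocols that respect it.

\subsection{Proof of Theorem~\ref{thm}(a)}

Suppose that a locally Lipschitz protocol is exact. Draw $x$ uniformly from $(-1,1)^m$ and fix $k$. Let $y$ list the messages of rounds $1,\dots,k$, with one coordinate per round and directed edge under AEN, and one per round and sender under ANN. The pair $(x,y)$ has a positive density, so its null sets are the Lebesgue null sets. Unrolling the updates gives $\theta^k(r)=\Psi_r(x(r),y)$, where $\Psi_r$ is locally Lipschitz and involves only messages heard by $r$.

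For $n\ge k$, the variable $\E[\arctan\theta^n(r)\mid x,y]$ is a Borel function of $\theta^k$, and it converges in $L^1$ to $\arctan\bar x$. Hence $\bar x$ is almost everywhere equal to a Borel function of $\theta^k$.

We claim that if a message $y_0$ is heard only by $r$, then $\Psi_r$ does not depend on it. Freeze all variables except $s=x(r)$ and $y_0$. This freezes every coordinate of $\theta^k$ except $\psi(s,y_0):=\Psi_r$. By Fubini's theorem, for almost every choice of the frozen variables there is a Borel function $\phi:\R\to\R$ with
\[
s=\phi(\psi(s,y_0))\qquad\text{for almost every }(s,y_0).
\]
The sets $\phi^{-1}(\{s\})$ are disjoint, so all but countably many are null. Thus, for almost every $s$, the map $\psi(s,\cdot)$ sends almost every point into a null set. Being locally Lipschitz, it also sends the remaining null set to a null set. Its image is therefore an interval of length zero. The claim follows by continuity of $\Psi_r$.

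Under either hypothesis of (a), there is a node $t$ each of whose messages has a single listener. By the claim and induction on $k$, for fixed noise the values $\theta^k(r)$ with $r\ne t$ do not depend on $x(t)$. This contradicts exactness. \qed

\subsection{Proof of Theorem~\ref{thm}(b)}

\paragraph{Moves.}
Call $X=(e_i-e_j)e_t^T$ \emph{elementary} if $i,j$ are distinct neighbors of $t$. Then $X^2=0$, so $e^{sX}=I+sX$. Let $Z\subseteq\one^\perp$ be the span of the ranges of all elementary matrices. Since $G$ has no leaf,
\begin{equation}\label{eq:noleaf}
\text{for every $t$ and $i\in N(t)$, there is an elementary $ue_t^T$ with $u(i)\ne0$.}
\end{equation}
Consequently $Z$ contains a vector with no zero coordinate. Also $\dim Z\ge2$, because the range of an elementary matrix with sender $i$ vanishes at $i$.

Our protocols are described by deterministic weights $\pi\in\R^m$, which start at $\one$ and must never have a zero coordinate. The weights only specify the coefficients $W_n$ and carry no data. In a \emph{round} $(X,s)$, with $X=(e_i-e_j)e_t^T$, we put $\pi^+=e^{sX}\pi$ and
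\[
\theta^+(r)=\theta(r)+\Big(1-\frac{\pi(r)}{\pi^+(r)}\Big)\big(Y(t)-\theta(r)\big),\qquad r\in\{i,j\}.
\]
All other nodes keep their values. The weighted error $\eta=\diag(\pi)(\theta-\theta^*)$ then obeys
\begin{equation}\label{eq:round}
\pi^+=e^{sX}\pi,\qquad \eta^+=e^{sX}\eta+s\,\xi(t)\,X\pi .
\end{equation}
In particular, $\one^T\pi=m$ and $\one^T\eta=0$ at all times. A \emph{move} $(X,s)$ of duration $T$ consists of $T$ rounds $(X,s/T)$. It applies $e^{sX}$, and the second moments of its noise terms sum to $\sigma^2\|sX\pi\|^2/T$.

Any target in $\one+Z$ with no zero coordinate can be reached by the weights in finitely many rounds. To see this, take a basis $u_1,\dots,u_d$ of $Z$ from the ranges of elementary matrices. One round can add any multiple of $u_l$ to $\pi$, provided that the result has no zero coordinate. From any admissible starting point, adding $s_1u_1,\dots,s_du_d$ in turn is admissible for almost every $(s_1,\dots,s_d)$. So almost every point of $\one+Z$ is reachable both from $\one$ and from the target, and each step on the weights can be reversed.

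We will use the following estimate twice. Let $\eta_j=M_j\eta_{j-1}+\zeta_j$ for $1\le j\le J$, where the $M_j$ are deterministic and the $\zeta_j$ are centered and independent of each other and of $\eta_0$. Put $g_j=M_j\cdots M_1$ and $v=\sum_j\E\|\zeta_j\|^2$, and assume that $\|g_j-I\|\le1/2$ for all $j$. Then $g_j^{-1}\eta_j=\eta_0+\sum_{l\le j}g_l^{-1}\zeta_l$ is a martingale. Orthogonality and Doob's inequality give, for an absolute constant $C$,
\begin{equation}\label{eq:doob}
\E\|\eta_J\|^2\le\E\|g_J\eta_0\|^2+9v,\qquad
\E\max_j\|\eta_j\|^2\le C\big(\E\|\eta_0\|^2+v\big).
\end{equation}

\paragraph{Words.}
Let $\mathcal S$ be a finite set of real $m\times m$ matrices. A \emph{$\delta$-word} over $\mathcal S$ is a finite product $e^{s_\ell X_\ell}\cdots e^{s_1X_1}$, with $X_j\in\mathcal S$ and $s_j\in\R$, whose partial products
\[
e^{\lambda s_jX_j}e^{s_{j-1}X_{j-1}}\cdots e^{s_1X_1},\qquad 0\le\lambda\le1,
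\]
all lie within $\delta$ of $I$. Call $\mathcal S$ \emph{$Z$-irreducible} if its members have range in $Z$ and every nonzero $\mathcal S$-invariant subspace of $\mathbb C^m$ contains $Z$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:word}
Let $\mathcal S$ be $Z$-irreducible, with $\dim Z\ge2$, and let $H$ be a real matrix with range in $Z$. Suppose that either
\begin{itemize}
\item[(i)] $H$ vanishes on $Z$; or
\item[(ii)] $H$ is the identity on $Z$, and some member of $\mathcal S$ has nonzero trace.
\end{itemize}
Then, for each $\delta>0$ and all sufficiently small $|\tau|$, the matrix $e^{\tau H}$ is a $\delta$-word over $\mathcal S$.
\end{lemma}

The elementary matrices form a $Z$-irreducible set. Indeed, given a nonzero invariant subspace $\mathcal V$, call a node $t$ \emph{active} if some vector in $\mathcal V$ is nonzero at $t$. If $t$ is active, then $u\in\mathcal V$ for every elementary $ue_t^T$. By~\eqref{eq:noleaf}, all neighbors of $t$ are active. So every node is active, and $Z\subseteq\mathcal V$.

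\paragraph{The protocol.}
Choose $w\in Z$ with $|w(r)|\ge1$ for all $r$, and put $\delta=1/(4\|w\|)$. By Lemma~\ref{lem:word}(i), there is a $\tau>0$ for which
\[
g=e^{\tau w\one^T}=I+\tau w\one^T
\]
is a $\delta$-word over the elementary matrices. This matrix acts as the identity on $\one^\perp$, where the weighted errors live, but it translates the weights. Specifically, it maps $\pi_k:=\one+km\tau w$ to $\pi_{k+1}$.

Bring the weights to $\pi_{k_0}$ for a large $k_0$. In stage $k=k_0,k_0+1,\dots$, execute the word with moves of duration $k^3$. If $\|g'-I\|\le\delta$, every coordinate of $g'w$ has modulus at least $3/4$. So throughout stage $k$, all weights are nonzero and have modulus $\Theta(k)$.

The noise of stage $k$ has $v=O(k^2/k^3)$. By~\eqref{eq:doob}, $\E\|\eta\|^2$ increases by $O(1/k)$ over the stage, and
\[
\E\max_{n\text{ in stage }k}\|\theta^n-\theta^*\|^2=O(k^{-2}\log k),
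\]
uniformly in $x$. The right side is summable, which gives almost sure convergence. The rounds of stage $k$ have $n=\Theta(k^4)$, which gives the rate. \qed

\subsection{Proof of Theorem~\ref{thm}(c)}

In part (b) all weights are large, so every message carries heavily amplified noise. We now confine the large weights to two pairs of nodes, and pass them back and forth between the pairs. Since $G$ is not bipartite, any two nodes are joined by a walk of even length, and so $Z=\one^\perp$.

\paragraph{Frames.}
Take a shortest cycle of $G$. It has no chord, and $G$ is connected and is not a cycle, so some node $b$ on it has a neighbor $a'$ off it. Let $b,a,b'$ be consecutive nodes of the cycle. Then $a',b,a,b'$ is a path on four distinct nodes. Define
\[
\alpha=e_a-e_{a'},\quad \beta=e_b-e_{b'},\quad
P_a=\alpha e_a^T,\quad P_b=\beta e_b^T,\quad U=\alpha e_b^T,\quad U'=\beta e_a^T .
\]
The matrices $U,U'$ are elementary, and $P_a,P_b$ are projections with $P_aP_b=P_bP_a=0$. Put
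\[
D(p,q)=I+(p-1)P_a+(q-1)P_b ,
\]
so that $D(p,q)D(p',q')=D(pp',qq')$ and $\one^TD(p,q)=\one^T$.

In the \emph{frame} $(p,q)$ we use the variables $\hat\pi=D^{-1}\pi$ and $\hat\eta=D^{-1}\eta$, where $D=D(p,q)$. They obey~\eqref{eq:round} with $X$ replaced by $\hat X=D^{-1}XD$. A change of frame is only a change of variables, and uses no rounds.

Let $\omega=\one-2\alpha-2\beta$. We will maintain the conditions
\begin{equation}\label{eq:safe}
p\ge1,\qquad q\ge1,\qquad\|\hat\pi-\omega\|\le1/2 .
\end{equation}
They imply $\pi(a)=p\hat\pi(a)\le-p/2$ and $\pi(a')=\hat\pi(a')-(p-1)\hat\pi(a)\ge p/2$, while $|\eta(a)|$ and $|\eta(a')|$ are at most $p\|\hat\eta\|$. The same holds for $b,b'$ with $q$ in place of $p$, and all other weights are at least $1/2$. Thus under~\eqref{eq:safe} no weight vanishes, and
\begin{equation}\label{eq:errbound}
|\theta(r)-\bar x|\le2\|\hat\eta\|\qquad\text{for all }r .
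\end{equation}

\paragraph{Three operations.}
Fix $\delta=1/(12\|\omega\|)$ and write $R=pq$.

\emph{Transfers.} In every frame, $\hat U=(q/p)U$ and $\hat U'=(p/q)U'$. So a move can apply $e^{sU}$ or $e^{sU'}$ to the hatted variables. For $\lambda=1+ss'>0$ we have
\[
e^{-s'U'/\lambda}\,e^{sU}\,e^{s'U'}\,e^{-sU/\lambda}=D(\lambda,1/\lambda).
\]
This is a $2\times2$ identity on the span of $\alpha,\beta$, and both sides fix the vectors that vanish at $a$ and $b$. Perform these four moves, and then change the frame to $(\lambda p,q/\lambda)$. The net linear map on the hatted variables is the identity. If $|s|=|s'|$ and $\lambda$ is close enough to $1$, all partial products are within $\delta$ of $I$. By repetition, we can pass between the frames $(R,1)$ and $(1,R)$ in $O(1+\log R)$ moves, keeping $p,q\ge1$.

\emph{Rescaling.} Changing the frame from $(R,1)$ to $(e^{-s}R,1)$ applies $e^{sP_a}$ to the hatted variables.

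\emph{Moves in an extreme frame.} Let $X=ue_t^T$ be elementary, with $t\ne a'$. In the frame $(R,1)$, the row $e_t^TD$ is a positive multiple of $e_t^T$, and $D^{-1}u=(I-P_a)u+R^{-1}P_au$. Hence a suitable multiple of $\hat X$ equals $u^ae_t^T+O(1/R)$, where
\[
u^a=\begin{cases}(I-P_a)u&\text{if }u\ne\pm\alpha,\\ u&\text{if }u=\pm\alpha.\end{cases}
\]
For $t\ne b'$, the frame $(1,R)$ likewise provides $u^be_t^T+O(1/R)$, where $u^b$ is defined from $P_b$ and $\beta$.

Let $\mathcal S$ consist of $P_a$, the matrices $u^ae_t^T$ with $t\neq a'$, and the matrices $u^be_t^T$ with $t\ne b'$. The matrix $P_a$ has trace one, and all the others have trace zero.

\begin{lemma}\label{lem:irr}
The set $\mathcal S$ is $Z$-irreducible.
\end{lemma}
\begin{proof}
All ranges lie in $\one^\perp=Z$. Let $\mathcal V\neq0$ be invariant, and define active nodes as before. The vector $u^a$ agrees with $u$ outside $\{a,a'\}$, and $u^b$ agrees with $u$ outside $\{b,b'\}$. So~\eqref{eq:noleaf} gives two rules:
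\begin{itemize}
\item[(1)] if $t\ne a'$ is active, so are its neighbors outside $\{a,a'\}$;
\item[(2)] if $t\ne b'$ is active, so are its neighbors outside $\{b,b'\}$.
\end{itemize}
If neither $a'$ nor $b'$ were active, the active set would be a nonempty proper subset of $V$ closed under taking neighbors, which is impossible.

Suppose that $a'$ is active. Choose $j\in N(a')\setminus\{b\}$ and put $u=e_b-e_j$. Then $u^b\in\mathcal V$, and $u^b$ equals $e_{b'}-e_j$ if $j\ne b'$ and $\beta$ if $j=b'$. So $b'$ is active in every case.

Now follow the chosen cycle from $b'$ to $b$, in the direction that avoids $a$. By rule (1), $b$ is active. Since $U,U'\in\mathcal S$, we get $\alpha\in\mathcal V$ and then $\beta\in\mathcal V$. For any active $t$ and elementary $ue_t^T$, one of $u^a,u^b$ lies in $\mathcal V$, and it differs from $u$ by a multiple of $\alpha$ or $\beta$. Thus $u\in\mathcal V$. As in part (b), it follows that $Z\subseteq\mathcal V$.
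\end{proof}

\paragraph{The protocol.}
Apply Lemma~\ref{lem:word}(ii) to $H=I-\omega\one^T/m$. For some $\tau>0$, the matrix $h=e^{-\tau H}$ is a $\delta$-word over $\mathcal S$. It fixes $\omega$ and multiplies $Z$ by $e^{-\tau}$. Fix such a word, and then choose a large $R_0$.

Bring the weights to $D(R_0,1)\omega$, and start in the frame $(R_0,1)$. In stage $k=1,2,\dots$, execute the word letter by letter. For each letter, transfer to the extreme frame that it requires, and then perform the corresponding move or rescaling. Every move of stage $k$, including those in transfers, has duration
\[
T_k=\lceil\gamma^{-k}\rceil,\qquad\text{where }\gamma=e^{-\tau/2}.
\]

We first verify~\eqref{eq:safe}; in this paragraph the constants do not depend on $R_0$. Taking determinants shows that the parameters of the letters $P_a$ sum to $-\tau(m-1)$. So during stage $k$, the value $R$ is within a constant factor of $R_0e^{\tau(m-1)k}$, and exceeds $1$ when $R_0$ is large. The linear map $h_k$ applied to the hatted variables in stage $k$ satisfies $\one^Th_k=\one^T$ and $h_k=h+O(1/R_0)$. For large $R_0$, it therefore maps $Z$ to itself with norm at most $\gamma$, and all partial products within the stage are within $3\delta$ of $I$. The weights at the starts of the stages satisfy $\hat\pi_1=\omega$ and
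\[
\hat\pi_{k+1}-\omega=h_k(\hat\pi_k-\omega)+(h_k-h)\omega,\qquad \hat\pi_k-\omega\in Z .
\]
Hence $\|\hat\pi_k-\omega\|=O(1/R_0)$ for all $k$. At all times, then, $\|\hat\pi-\omega\|\le3\delta\|\omega\|+O(1/R_0)\le1/2$.

Now fix $R_0$. Stage $k$ has $O(k)$ moves, each with $\|s\hat X\hat\pi\|=O(1)$, so its noise has $v=O(k\gamma^k)$. By~\eqref{eq:doob}, the errors at the starts of the stages satisfy
\[
\E\|\hat\eta_{k+1}\|^2\le\gamma^2\,\E\|\hat\eta_k\|^2+O(k\gamma^k),
\]
whence $\E\|\hat\eta_k\|^2=O(k\gamma^k)$. Combining~\eqref{eq:doob} with~\eqref{eq:errbound} gives
\[
\E\max_{n\text{ in stage }k}\|\theta^n-\theta^*\|^2=O(k\gamma^k),
\]
uniformly in $x$. This is summable, so the convergence is almost sure. Each stage contains a move, because $h$ is not of the form $e^{sP_a}$. A round $n$ of stage $k$ therefore satisfies $\gamma^{-(k-1)}\le n=O(k\gamma^{-k})$. Thus $k\gamma^k=O(k^2/n)=O(n^{-1}\log^2n)$. \qed

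\subsection{Proof of Theorem~\ref{thm}(d)}

We first show that every linear protocol with vanishing error carries weights like those used above.

\begin{lemma}\label{lem:structure}
On any connected graph, suppose that~\eqref{eq:lin} has $\mse_n\to0$. Then no $W_k(r,r)$ vanishes, and the weights $\pi^k(r)=\prod_{j<k}W_j(r,r)^{-1}$ satisfy $(\pi^{k+1})^TW_k^\circ=0$ for all $k$.
\end{lemma}
\begin{proof}
Draw $x$ uniformly from the cube. For $n>k$, the variable $\E[\theta^n(r)\mid x,\xi^1,\dots,\xi^{k+1}]$ is a linear combination of the coordinates of $\theta^{k+1}$, and it tends to $\bar x$ in $L^2$. So $\one^Tx=c^T\theta^{k+1}$ almost surely, for some vector $c$. The coordinates of $x,Y^1,\dots,Y^{k+1}$ are linearly independent in $L^2$. Expand $\theta^{k+1}$ in them by~\eqref{eq:lin}. The coefficient of $x(r)$ gives $c(r)\prod_{j\le k}W_j(r,r)=1$, and the coefficient of $Y^{k+1}$ gives $c^TW_k^\circ=0$.
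\end{proof}

Put $\Pi_k=\diag(\pi^k)$, $z^k=\Pi_k\theta^k$ and $A_k=\Pi_{k+1}W_k^\circ\Pi_k^{-1}$. Then $A_k$ is supported on $E$, its columns sum to zero, and
\[
z^{k+1}=(I+A_k)z^k+A_k\Pi_k\xi^{k+1}.
\]
Write $\rho_k=m\mse_k$ and $S_n=\sum_{k<n}\rho_k$. Fix a node $r$ and a time $n$, and define backwards
\[
f_n=e_r/\pi^n(r),\qquad f_k=(I+A_k)^Tf_{k+1},\qquad \Delta_k=f_k-f_{k+1}=A_k^Tf_{k+1}.
\]
Then $\theta^n(r)=f_0^Tx+\sum_{k<n}\Delta_k^T\Pi_k\xi^{k+1}$, so that
\begin{equation}\label{eq:adj}
\|f_0-\one/m\|_1^2+\sigma^2\sum_{k<n}\|\Pi_k\Delta_k\|^2\le\rho_n .
\end{equation}
From now on, $n$ is large enough that every coordinate of $f_0$ is at least $1/(2m)$.

\paragraph{All graphs.}
Fix $t\ne r$. Since $f_0(t)=\sum_k\Delta_k(t)$, the Cauchy--Schwarz inequality and~\eqref{eq:adj} give
\[
\rho_n\,\sigma^{-2}\sum_{k<n}\pi^k(t)^{-2}\ge\frac1{4m^2}.
\]
The MSE of a linear protocol depends on the noise only through $\sigma^2$, so for this step we may take the noise Gaussian. Run the protocol from $x=\lambda(e_t-e_r)$, with $\lambda\sim N(0,1)$. By linearity, $\E\|\theta^k\|^2\le\rho_k$.

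The message $Y^{k+1}(v)$ equals $x(v)/\pi^k(v)$, plus a function of earlier messages, plus fresh noise. So the posterior law of $\lambda$ is Gaussian, with inverse variance at least $\sigma^{-2}\sum_k\pi^k(t)^{-2}$. This bounds the mutual information $I(\lambda;Y^1,\dots,Y^n)$ from below. The mutual information also equals the differential entropy of the messages minus that of the noise. Subadditivity of entropy therefore gives
\[
\frac12\log\frac1{4m^2\rho_n}\le I(\lambda;Y^1,\dots,Y^n)\le\sum_{k<n}\sum_v\frac12\log\Big(1+\frac{\E\,\theta^k(v)^2}{\sigma^2}\Big)\le\frac{S_n}{2\sigma^2}.
\]
Hence $e^{S_{n+1}/\sigma^2}-e^{S_n/\sigma^2}\ge\sigma^{-2}\rho_ne^{S_n/\sigma^2}\ge1/(4m^2\sigma^2)$, and $S_n=\Omega(\log n)$.

\medskip
For the stronger bound, we run the protocol from a possibly random $x\in[-1,1]^m$ with $\bar x=0$. By Cauchy--Schwarz and~\eqref{eq:adj},
\[
\Lambda_n:=\sum_{k<n}\sum_t|\Delta_k(t)|\,\|z^k(t)\|_{L^2}\le\sigma^{-1}\sqrt{\rho_nS_n}.
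\]
It suffices to choose $x$ so that $\Lambda_n$ is bounded away from zero for large $n$. Then so is $S_{n+1}^2-S_n^2\ge2\rho_nS_n$, and $S_n=\Omega(\sqrt n)$ follows.

\paragraph{Bipartite graphs.}
Let $J$ be the coordinate projection onto the side that does not contain $r$. Pick $t$ in that side, and put $x=e_t-e_r$ and $\mu^k=\E z^k$. Since $JA_k=A_k(I-J)$, we have
\[
f_{k+1}^TJ\mu^{k+1}-f_k^TJ\mu^k=\Delta_k^T(I-2J)\mu^k .
\]
Sum over $k<n$, and use $f_n^TJ=0$ and $f_0^TJ\mu^0=f_0(t)$. The result is $\Lambda_n\ge f_0(t)\ge1/(2m)$.

\paragraph{Odd cycles.}
Label the nodes by $\mathbb Z/m\mathbb Z$, and define $\Gamma e_t=e_{t+1}-e_{t-1}$. The matrix $\Gamma$ is antisymmetric, with $\Gamma\one=0$ and $\|\Gamma\|\le2$. Zero column sums force $A_k=\Gamma\diag(a_k)$ for some vector $a_k$. Therefore $A_k\Gamma+\Gamma A_k^T=0$, or equivalently
\begin{equation}\label{eq:sympl}
(I+A_k)\Gamma(I+A_k)^T-A_k\Gamma A_k^T=\Gamma .
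\end{equation}
Take $x=e_v-\one/m$ with $v$ uniformly random, so that $x$ is centered. Define an auxiliary process by
\[
\tilde z^0=x,\qquad \tilde z^{k+1}=\tilde z^k+A_k(\tilde z^k+\check z^k),
\]
where $\check z^k$ is a fresh independent copy of $\tilde z^k$. The covariances of $z^k$ and $\tilde z^k$ satisfy
\begin{align*}
\Sigma_{k+1}&=(I+A_k)\Sigma_k(I+A_k)^T+\sigma^2A_k\Pi_k^2A_k^T,\\
\tilde\Sigma_{k+1}&=(I+A_k)\tilde\Sigma_k(I+A_k)^T+A_k\tilde\Sigma_kA_k^T,
\end{align*}
with $\Sigma_0=\tilde\Sigma_0=\frac1m(I-\one\one^T/m)$. We need two properties of the auxiliary process.

First, $\Sigma_k\preceq\rho_k\Pi_k^2$. By induction, $\tilde\Sigma_k\preceq\Sigma_k\prod_{j<k}\max(1,\rho_j/\sigma^2)$. Since $\rho_j\to0$, these products are bounded by a constant $K$, and so
\begin{equation}\label{eq:dom}
\|\tilde z^k(t)\|_{L^2}\le\sqrt K\,\|z^k(t)\|_{L^2}.
\end{equation}

Second, consider the Hermitian matrices $Q_k=\tilde\Sigma_k+\mathrm i\Gamma/(2m)$. We have $Q_0\succeq0$, and by~\eqref{eq:sympl},
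\[
Q_{k+1}=(I+A_k)Q_k(I+A_k)^T+A_k\overline{Q_k}A_k^T .
\]
Thus $Q_k\succeq0$ for all $k$. Cauchy--Schwarz for this form yields the uncertainty inequality
\begin{equation}\label{eq:unc}
\|u^T\tilde z^k\|_{L^2}\,\|w^T\tilde z^k\|_{L^2}\ge\frac{|u^T\Gamma w|}{2m}\qquad\text{for all }u,w\in\R^m .
\end{equation}

We apply it to level sets of $f_k$. For $s\in\R$, let $\chi_k\in\{0,1\}^m$ be the indicator of $\{t:f_k(t)>s\}$, and put
\[
B(s)=\sum_{k<n}\sum_t\Big(|\chi_{k+1}(t)-\chi_k(t)|+2\,|(A_k^T\chi_{k+1})(t)|\Big)\|\tilde z^k(t)\|_{L^2}.
\]
Note that $(A_k^T\chi)(t)=a_k(t)(\chi(t+1)-\chi(t-1))$. It follows that each of the two absolute values integrates over $s\in\R$ to $|\Delta_k(t)|$. By~\eqref{eq:dom},
\begin{equation}\label{eq:coarea}
\int_\R B(s)\,ds\le3\sqrt K\,\Lambda_n .
\end{equation}

Now fix $0<s<1/(2m)$. Then $\chi_0=\one$, while $\chi_n$ has at most one nonzero entry. Pass from each $\chi_k$ to $\chi_{k+1}$ by flipping the differing entries one at a time. The number of edges with both ends labeled $1$ goes from $m$, which is odd, to $0$. So some flip changes its parity. Say that it flips node $t$ of a labeling $\chi$ between $\chi_k$ and $\chi_{k+1}$. Then $\chi(t-1)\ne\chi(t+1)$, that is, $|\chi^T\Gamma e_t|=1$.

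Because $t$ is flipped at step $k$, we have $\|\tilde z^k(t)\|_{L^2}\le B(s)$. Moreover, $\chi_0^T\tilde z^0=\one^Tx=0$, and
\[
\chi_{j+1}^T\tilde z^{j+1}-\chi_j^T\tilde z^j=(\chi_{j+1}-\chi_j)^T\tilde z^j+(A_j^T\chi_{j+1})^T(\tilde z^j+\check z^j).
\]
Summing over $j<k$ and adding $(\chi-\chi_k)^T\tilde z^k$ gives $\|\chi^T\tilde z^k\|_{L^2}\le B(s)$. Inequality~\eqref{eq:unc}, with $u=\chi$ and $w=e_t$, now shows that $B(s)^2\ge1/(2m)$. By~\eqref{eq:coarea}, $3\sqrt K\Lambda_n\ge(2m)^{-3/2}$. Even cycles are bipartite, so the proof is complete. \qed

\section{Discussion}\label{sec:disc}

Exact averaging, the goal set in~\cite{RW}, can be achieved under node-based noise without additional memory on every connected graph that has no leaf. Among linear protocols, the best exponent is decided by leaves, bipartiteness and whether the graph is a cycle. The spectral gap plays no role in it.

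These results describe what the model permits, and we do not claim that the protocols are practical. They need a common clock, a schedule designed for the graph, and exact arithmetic, and we have not tracked how their constants grow with $m$. Two questions remain open. The upper and lower bounds differ by a factor of $\log n$ in the slow class and $\log^2n$ in the fast class. Also, the lower bounds on rates cover only linear protocols, so a nonlinear update might be faster on bipartite graphs or cycles.

\appendix
\section{Proof of Lemma~\ref{lem:word}}\label{app}

We use the following classical results; see~\cite{Jacobson} and~\cite[\S6.3, \S19.1]{Humphreys} for Lie algebras, and~\cite[Ch.~5]{AS} for the last item.
\begin{itemize}
\item (Cartan) A complex matrix Lie algebra that acts irreducibly is either semisimple or the direct sum of a semisimple algebra and the scalar matrices.
\item (Levi, Weyl) A surjection from a finite-dimensional real Lie algebra onto a semisimple one splits. Finite-dimensional representations of semisimple algebras are completely reducible.
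\item (Burnside) A unital associative algebra that acts irreducibly on a finite-dimensional complex space contains all its endomorphisms.
\item (Chow--Rashevskii) Suppose that smooth vector fields on a connected manifold, together with their iterated brackets, span every tangent space. Then any two points are joined by a finite concatenation of integral curves of these fields, run forwards or backwards.
\end{itemize}

Let $\mathfrak g$ be the real Lie algebra generated by $\mathcal S$. All its elements have range in $Z$, so $\operatorname{tr}X=\operatorname{tr}(X|_Z)$. Let $\bar{\mathfrak g}$ be its restriction to $Z$, and let $\mathfrak n$ be the kernel of the restriction map. By hypothesis, $\bar{\mathfrak g}$ acts irreducibly on the complexification of $Z$.

We claim that $Z$ has a complement $Z'$ in $\R^m$ on which each element of $\mathfrak g$ agrees with an element of $\mathfrak n$. There are two cases.

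If all elements of $\mathfrak g$ have trace zero, then $\bar{\mathfrak g}$ is semisimple. So $\mathfrak g=\mathfrak s\oplus\mathfrak n$ for a semisimple subalgebra $\mathfrak s$. Take an $\mathfrak s$-invariant complement $Z'$. Then $\mathfrak sZ'\subseteq Z'\cap Z=0$, which proves the claim.

Otherwise, the complexification of $\bar{\mathfrak g}$ contains the identity. Taking real parts, we find a projection $P\in\mathfrak g$ onto $Z$. Let $Z'=\ker P$. For $X\in\mathfrak g$, the bracket $[P,X]=X(I-P)$ lies in $\mathfrak n$ and agrees with $X$ on $Z'$, as claimed.

Next, for $X\in\mathfrak g$ and $Y\in\mathfrak n$ we have $YX=0$, so $XY=[X,Y]\in\mathfrak n$. By Burnside's theorem, $\mathfrak n$ is closed under left multiplication by all endomorphisms of $Z$. It therefore consists of all maps into $Z$ that vanish on $Z_0:=\bigcap_{Y\in\mathfrak n}\ker Y\supseteq Z$.

If $Z_0\ne Z$, then $Z_0\cap Z'$ contains a nonzero vector. By the claim, $\mathfrak g$ annihilates this vector. Its span is then invariant and must contain $Z$, contradicting $\dim Z\ge2$. So $\mathfrak n$ contains every map into $Z$ that vanishes on $Z$. In case (i) this gives $H\in\mathfrak g$. In case (ii) it gives $H-P\in\mathfrak n$, and again $H\in\mathfrak g$.

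Finally, let $\mathcal G$ be the connected Lie subgroup of $GL_m(\R)$ with Lie algebra $\mathfrak g$, carrying its own manifold topology. Let $\mathcal O$ be the component of $I$ in the open set $\{g\in\mathcal G:\|g-I\|<\delta\}$. It contains $e^{\tau H}$ for small $|\tau|$. The vector fields $g\mapsto Xg$, for $X\in\mathcal S$, satisfy the hypothesis of the Chow--Rashevskii theorem on $\mathcal O$. A concatenation of their integral curves inside $\mathcal O$, from $I$ to $e^{\tau H}$, is the required $\delta$-word. \qed

\end{document}
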